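# SEMICONCAVITY UP TO THE BOUNDARY FOR EXIT TIME PROBLEMS WITH DEGENERATE COST

Claude

*Autonomous unpublished manuscript*

We study exit time problems on an arbitrary bounded open set, with zero terminal cost and a nonnegative running cost $L$. Suppose that the velocity ranges over the unit ball, that $L=L(x)$ is Lipschitz continuous and vanishes on the boundary, and that $L^2$ is semiconcave. We prove that the value function is then semiconcave with a linear modulus for every discount factor $\lambda\ge0$, and we find the best constant. For nonlinear systems that can move in every direction, under regularity and structure assumptions on the data, we show that the value function has a semiconcave extension to the whole space if and only if each boundary point admits an exterior sphere of radius proportional to the cost at that point.

## 1. Introduction.

Let $\Omega\subset\mathbb R^n$ be a nonempty bounded open set with boundary $\Gamma$, and consider the control system

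$$\dot y(t)=f(y(t),\alpha(t)),\qquad y(0)=x\in\overline\Omega, \tag{1.1}$$

where $\alpha$ is measurable and takes values in a compact set $B\subset\mathbb R^m$. Let $\tau=\tau(x,\alpha)\in[0,+\infty]$ be the first time at which $y(t)\in\Gamma$. Given a running cost $L\ge0$ and a discount factor $\lambda\ge0$, the value function of the exit time problem is

$$v(x)=\inf_\alpha J(x,\alpha),\qquad J(x,\alpha)=\int_0^{\tau}e^{-\lambda t}L(y(t),\alpha(t))\,dt. \tag{1.2}$$

It vanishes on $\Gamma$ and, when continuous, is a viscosity solution of

$$\lambda v+F(x,\nabla v)=0\quad\text{in }\Omega,\qquad F(x,p)=\max_{a\in B}\,[-f(x,a)\cdot p-L(x,a)]. \tag{1.3}$$

Even for smooth data $v$ may have corners, so the natural second order estimate is one-sided. We look for a constant $M$ such that $D^2v\le MI$ in the whole of $\Omega$. In this paper *semiconcave* always refers to such a bound: the modulus is linear and the constant is uniform up to the boundary.

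For running costs bounded below by a positive number, semiconcavity of $v$ was studied by Cannarsa, Pignotti and Sinestrari [8], under a controllability assumption at the boundary and an exterior sphere condition on $\Omega$; see also [9]. The recent work [6] weakens the controllability assumption and keeps the lower bound on the cost. Interior estimates for nonsmooth targets are obtained in [15], [5], [10] from regularity properties of the dynamics. For nondegenerate eikonal equations, Albano [1] showed that the solution extends across $\Gamma$ as a solution exactly when an exterior sphere condition holds.

A degenerate cost was considered by Cannarsa and Pignotti [7], in the model case

$$f(x,a)=a,\quad B=\{a\in\mathbb R^n:|a|\le1\},\quad L=L(x)\ge0,\quad L=0\ \text{ on }\Gamma. \tag{1.4}$$

They assume that $L$ is Lipschitz continuous and semiconcave, and that the gradient of the signed distance from $\Gamma$ has Lipschitz constant $C_1$ within distance $\rho_0$ of $\Gamma$. Their Theorem 4.1 gives a semiconcavity modulus $cr^\theta$, $0<\theta\le1$, provided that

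$$(1+\theta)\Big(C_1+\frac{2\ln2}{\rho_0}\Big)<\lambda. \tag{1.5}$$

For convex $\Omega$ they obtain a linear modulus for every $\lambda>0$. Later, Han and Tu [12] and Han [11] proved global semiconcavity for the related equation $u+|\nabla u|^\gamma=L$, $1<\gamma\le2$, in $C^2$ domains. Their hypotheses force $L$ to vanish to second order on $\Gamma$.

Our first result, Theorem 4.1, removes both (1.5) and the regularity of $\Gamma$. It also weakens the hypothesis on $L$ and gives the best constant. Let $d$ be the distance from $\Gamma$. In the model case (1.4), if $L$ is continuous and $L^2=o(d)$, then

$$D^2(L^2)\le2\kappa^2I\ \text{ in }\Omega\qquad\Longrightarrow\qquad D^2v\le\kappa I\ \text{ in }\mathbb R^n, \tag{1.6}$$

where $v$ is extended by zero. This holds for every $\Omega$ and every $\lambda\ge0$, and for none of them can $\kappa$ be replaced by a smaller constant. When $L^2$ is semiconcave, the condition $L^2=o(d)$ is also necessary for the semiconcavity of $v$. For $\lambda=0$ the role of $L^2$ is to be expected, since the equation becomes $|\nabla v|^2=L^2$, for which interior estimates are classical (see [9]). For $\lambda>0$ squaring produces a cross term, which we have to control without loss.

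Our second result, Theorem 4.3, concerns nonlinear systems and Lipschitz costs $L(x,a)$ that may vanish on only part of $\Gamma$, or inside $\Omega$. Set $\ell(x)=\max_aL(x,a)$. We assume that the system can move in every direction and that $L(z,a)$ is comparable to $\ell(z)$ for $z\in\Gamma$. We also assume second order bounds on $f$ and $L$, together with either a rank condition on $f$, in which case any $\lambda\ge0$ is allowed, or the inequality $\lambda>2\beta$, where $\beta$ is a one-sided Lipschitz constant of $f$. Then $v$ has a semiconcave extension to $\mathbb R^n$ if and only if, for some $\mu>0$, every $z\in\Gamma$ admits an exterior sphere of radius $\ell(z)/\mu$. For a positive cost this is the usual exterior sphere condition, and for a cost vanishing on $\Gamma$ it is no condition at all. The theorem does not contain the result of [8], which allows a terminal cost and needs controllability only at the boundary.

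The proof in [7] constructs trajectories that slide along $\Gamma$, and (1.5) compensates for their separation. We work instead at a point where the defect of semiconcavity is largest. This approach goes back to the concavity maximum principle of Korevaar [14] and, for viscosity solutions, to Ishii and Lions [13] and to Alvarez, Lasry and Lions [3]. We add three ingredients to it. The first is a convexity property of the squared equation along paraboloids, which gives (1.6). The second is a variation of the control adapted to the local size of the cost. The third is a boundary expansion of $v$ that remains uniform as the cost tends to zero.

Section 2 contains two lemmas on semiconcave functions. The boundary expansion is proved in Section 3, and the two main theorems in Section 4. In Section 5 we apply the results and the method to polygonal domains, to the equation of [12] and [11], and to the singularities of $v$.

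## 2. Preliminaries.

We write $d(x)=\operatorname{dist}(x,\Gamma)$ for $x\in\mathbb R^n$, $r_+=\max\{r,0\}$, and

$$\delta_h^2u(x)=u(x+h)+u(x-h)-2u(x).$$

The notation $V=o(d)$ means that $V(x)/d(x)\to0$ as $d(x)\to0$, $x\in\Omega$.

A continuous function $u$ on an open set $A$ is *semiconcave with constant* $M\ge0$ if $\delta^2_hu(x)\le M|h|^2$ whenever $[x-h,x+h]\subset A$. Equivalently, $u-\frac M2|x|^2$ is concave on each segment contained in $A$. For this it is enough that

$$\limsup_{h\to0}\frac{\delta_h^2u(x)}{|h|^2}\le M\qquad\forall x\in A. \tag{2.1}$$

Indeed, if (2.1) holds and $M'>M$, the difference between $u-\frac{M'}2|x|^2$ and an affine function cannot attain its minimum over a segment at an interior point.

We denote by $\nabla^+u(x)$ and $\nabla^-u(x)$ the Fréchet super- and subdifferential, and by $\nabla^*u(x)$ the set of limits of $\nabla u(x_k)$ along differentiability points $x_k\to x$. If $u$ is semiconcave in $\mathbb R^n$ with constant $M$, then $\nabla^+u(x)$ is nonempty, compact and convex. It is a singleton exactly when $u$ is differentiable at $x$, and

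$$u(y)\le u(x)+q\cdot(y-x)+\tfrac M2|y-x|^2\qquad\forall y\in\mathbb R^n,\ q\in\nabla^+u(x); \tag{2.2}$$

see [9]. In Section 5 we shall need the following theorem of Albano and Cannarsa [2].

**Theorem 2.1.** *Let $u$ be semiconcave near $x$, and suppose that some boundary point of $\nabla^+u(x)$ does not belong to $\nabla^*u(x)$. Then there is a Lipschitz arc $\bar x:[0,s_0]\to\mathbb R^n$, $s_0>0$, made of points where $u$ is not differentiable, with $\bar x(0)=x$ and $\bar x(s)\ne x$ for $s>0$.*

Our first lemma concerns extension by zero.

**Lemma 2.2.** *Let $V\in C(\overline\Omega)$ be nonnegative and semiconcave in $\Omega$ with constant $M$, and let $V=o(d)$. Extend $V$ by zero. Then $V$ is semiconcave in $\mathbb R^n$ with constant $M$, and $\sqrt V$ is Lipschitz continuous with constant $\sqrt{M/2}$. In particular $V\le\frac M2d^2$.*

*Proof.* Let $x\in\Omega$, let $z\in\Gamma$ be a nearest point, and put $e=(x-z)/d(x)$. The function $V(z+te)-\frac M2t^2$ is concave on $[0,d(x)]$ and vanishes at $t=0$ together with its right derivative. Hence it is nonpositive, and $V\le\frac M2d^2$. If $x\notin\Omega$, it follows that $V(x\pm h)\le\frac M2|h|^2$. So (2.1) holds at every point of $\mathbb R^n$.

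Now let $q\in\nabla^+V(x)$. Since $V\ge0$, inequality (2.2) forces $|q|^2\le2MV(x)$. Using (2.2) once more, we get $V(y)\le\big(\sqrt{V(x)}+\sqrt{M/2}\,|y-x|\big)^2$. $\square$

For $u\in C(\mathbb R^n)$, $M>0$ and $\theta\in[0,1]$ we put $x_\theta=(1-\theta)x_0+\theta x_1$ and

$$\Phi(x_0,x_1,\theta)=(1-\theta)u(x_0)+\theta u(x_1)-u(x_\theta)-\tfrac M2\theta(1-\theta)|x_1-x_0|^2. \tag{2.3}$$

Thus $u$ is semiconcave with constant $M$ if and only if $\Phi\le0$. The next lemma is a form of the three-point argument of [13]. Its last assertion comes from letting the weight vary too, as one does for convex envelopes in [3].

**Lemma 2.3.** *Let $u\in C(\mathbb R^n)$ be a Lipschitz viscosity solution of $G(x,u,\nabla u)=0$ in an open set $A$, with $G$ continuous. Let $I=\{1/2\}$ or $I=[0,1]$. Suppose that $\Phi$ attains a positive maximum $\Phi^*$ over $\mathbb R^n\times\mathbb R^n\times I$ at $(x_0,x_1,\theta)$, and that $x_0,x_1,x_\theta\in A$. Then there is $p\in\mathbb R^n$ such that*

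$$G\big(x_i,u(x_i),p+M(x_i-x_\theta)\big)\le0\le G(x_\theta,u(x_\theta),p),\qquad i=0,1. \tag{2.4}$$

*If $I=[0,1]$, then $p$ can be chosen so that, in addition, the paraboloid*

$$P(y)=u(x_\theta)+\Phi^*+p\cdot(y-x_\theta)+\tfrac M2|y-x_\theta|^2$$

*satisfies $P(x_i)=u(x_i)$ for $i=0,1$.*

*Proof.* Since $\Phi^*>0$, we have $0<\theta<1$ and $x_0\ne x_1$. On a fixed compact neighborhood of $(x_0,x_1,x_\theta,\theta)$ in $A^3\times I$, maximize the function of $(y_0,y_1,y,s)$ given by

$$\begin{aligned}&(1-s)u(y_0)+su(y_1)-u(y)-\tfrac M2s(1-s)|y_1-y_0|^2-\tfrac j2|y_s-y|^2\\&\qquad-|y_0-x_0|^2-|y_1-x_1|^2-(s-\theta)^2,\end{aligned}$$

where $y_s=(1-s)y_0+sy_1$ and $j\in\mathbb N$. The maximum is at least $\Phi^*$, so $y_s-y\to0$ along maximum points as $j\to\infty$. Because of the last three terms, the maximum points converge to $(x_0,x_1,x_\theta,\theta)$.

Let $j$ be large and put $p_j=j(y_s-y)$. Varying $y$, $y_0$ and $y_1$ separately, we find

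$$p_j\in\nabla^-u(y),\qquad p_j+M(y_i-y_s)+o(1)\in\nabla^+u(y_i),\quad i=0,1.$$

The sequence $p_j$ is bounded because $u$ is Lipschitz in $A$. Any of its cluster points $p$ satisfies (2.4).

If $I=[0,1]$ we may also differentiate with respect to $s$. In the limit this gives

$$u(x_1)-u(x_0)=p\cdot(x_1-x_0)+\tfrac M2(1-2\theta)|x_1-x_0|^2=P(x_1)-P(x_0).$$

Moreover $(1-\theta)P(x_0)+\theta P(x_1)=(1-\theta)u(x_0)+\theta u(x_1)$ by (2.3). The two identities imply $P(x_i)=u(x_i)$. $\square$

## 3. Boundary behavior of the value function.

Let $f:\mathbb R^n\times B\to\mathbb R^n$ and $L:\overline\Omega\times B\to\mathbb R$ be continuous, and set

$$\ell(x)=\max_{a\in B}L(x,a),\qquad \ell_\Gamma=\max_\Gamma\ell .$$

We use the following assumptions, in which $K\ge1$ is a constant.

**(H1)** The map $f(\cdot,a)$ is Lipschitz continuous with constant $K$ for each $a\in B$. For $x\in\overline\Omega$ and $a\in B$,

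$$|f(x,a)|\le K,\qquad0\le L(x,a)\le K,\qquad f(x,B)\supset\{q:|q|\le1/K\}.$$

**(H2)** $|L(x,a)-L(y,a)|\le K|x-y|$ for $x,y\in\overline\Omega$ and $a\in B$.

**(H3)** $\ell(z)\le KL(z,a)$ for $z\in\Gamma$ and $a\in B$.

Assumption (H3) holds, for a suitable $K$, if $L$ is independent of $a$, or positive on $\Gamma\times B$, or zero on $\Gamma\times B$. From (H1) we obtain

$$F(x,p)\ge|p|/K-\ell(x). \tag{3.1}$$

We say that the *weighted exterior sphere condition* holds with constant $\mu>0$ if for each $z\in\Gamma$ there is a unit vector $\nu_z$ such that

$$\ell(z)\,\nu_z\cdot(y-z)+\tfrac\mu2|y-z|^2\ge0\qquad\forall y\in\overline\Omega. \tag{3.2}$$

If $\ell(z)>0$, this says that the open ball of radius $R=\ell(z)/\mu$ centered at $z-R\nu_z$ does not meet $\Omega$. If $\ell(z)=0$, it is automatically true.

**Theorem 3.1.** *Assume (H1)–(H3) and (3.2), and let $\lambda\ge0$. There are a constant $C=C(K,\mu)$ and a function $W$, semiconcave in $\mathbb R^n$ with constant $C$, such that*

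$$v\le W\le v+C(1+\lambda\ell_\Gamma)\,d^2\qquad\text{in }\overline\Omega. \tag{3.3}$$

We begin with a standard consequence of controllability.

**Lemma 3.2.** *Assume (H1), and extend $v$ and $\ell$ by zero outside $\overline\Omega$. Then*

$$|v(x)-v(y)|\le K\int_{[x,y]}\ell\,ds\qquad\forall x,y\in\mathbb R^n, \tag{3.4}$$

*where $ds$ is arc length. In particular $v$ is Lipschitz continuous with constant $K^2$. It is a nonnegative viscosity solution of (1.3).*

*Proof.* Clearly $v\ge0$, so it suffices to bound $v(x)-v(y)$ for $x\in\Omega$. By (H1) and Filippov's selection lemma, some control moves $x$ along $[x,y]$ at speed $1/K$ until either $y$ or $\Gamma$ is reached. The cost of this motion is at most the right-hand side of (3.4), and the remaining optimal cost is at most $v(y)$. This proves that $v$ is finite and satisfies (3.4). The equation follows from the dynamic programming principle by the usual local argument (see [4]), which does not require $\lambda>0$. $\square$

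*Proof of Theorem 3.1.* All constants in this proof, including a small $\varepsilon>0$, depend only on $K$ and $\mu$. By (3.4) and (H2),

$$v(x)\le K\ell(z)|x-z|+\tfrac12K^2|x-z|^2\qquad\forall x\in\overline\Omega,\ z\in\Gamma. \tag{3.5}$$

Let $z\in\Gamma$. If $\ell(z)=0$, put $q_z=0$. Otherwise $F(z,0)<0$ by (H3), and by (3.1) there is $s\in(0,K\ell(z)]$ with $F(z,s\nu_z)=0$; put $q_z=s\nu_z$. In both cases

$$F(z,q_z)=0,\qquad|q_z|\le K\ell(z)\le K^2,\qquad q_z\cdot(y-z)\ge-\tfrac{K\mu}2|y-z|^2\quad\forall y\in\overline\Omega. \tag{3.6}$$

*Step 1.* We claim that, for some $C_0$,

$$v(x)\le q_z\cdot(x-z)+C_0|x-z|^2\qquad\forall x\in\overline\Omega,\ z\in\Gamma. \tag{3.7}$$

Let $r=|x-z|>0$. If $r\ge\varepsilon\ell(z)$, the claim follows from (3.5) and $|q_z|\le K\ell(z)$.

Suppose that $r<\varepsilon\ell(z)$. Choose $a\in B$ with $-f(z,a)\cdot q_z=L(z,a)$. Let $y(\cdot)$ be the trajectory from $x$ with constant control $a$, and let $\tau$ be its exit time. For finite $t\le\tau$ we have $|y(t)-z|\le r+Kt$, and hence

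$$q_z\cdot(y(t)-x)\le-tL(z,a)+K^3t(r+Kt).$$

Together with the last inequality in (3.6), applied to $y(t)$, this gives

$$tL(z,a)\le q_z\cdot(x-z)+C(r+t)^2. \tag{3.8}$$

If $\tau\ge2K^2r$, we could take $t=2K^2r$ and deduce from (H3) that $2K\ell(z)r\le K\ell(z)r+Cr^2$. This is impossible for small $\varepsilon$. Therefore $\tau<2K^2r$, and

$$v(x)\le\int_0^\tau L(y(t),a)\,dt\le\tau L(z,a)+Cr^2.$$

Now (3.7) follows from (3.8) with $t=\tau$.

Define

$$W(x)=\inf_{z\in\Gamma}\big[q_z\cdot(x-z)+C_0|x-z|^2\big],\qquad x\in\mathbb R^n.$$

This function is finite and semiconcave with constant $2C_0$. By (3.7), $W\ge v$ in $\overline\Omega$ and $W=0$ on $\Gamma$.

*Step 2.* We prove the second inequality in (3.3), with a possibly smaller $\varepsilon$. Let $x\in\Omega$ and $r=d(x)$. Let $z_0\in\Gamma$ be a nearest point and put $\ell_0=\ell(z_0)$. Then $W(x)\le K\ell_0r+C_0r^2$. If $r\ge\varepsilon\ell_0$ or $\lambda r\ge\varepsilon$, this is at most $C(1+\lambda\ell_0)r^2$, and we are done.

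Suppose that $r<\varepsilon\ell_0$ and $\lambda r<\varepsilon$. Take a control $\alpha$ with $J(x,\alpha)\le v(x)+r^2$, and let $y(\cdot)$ and $\tau$ be its trajectory and exit time. For small $\varepsilon$, (3.5) gives $J(x,\alpha)\le2K\ell_0r$. Also, by (H2) and (H3),

$$\frac{\ell_0}{2K}\le L(y(t),\alpha(t))\le2\ell_0,\qquad e^{-\lambda t}\ge\frac12\qquad\text{for }t\le\min\{\tau,9K^2r\}.$$

If $\tau\ge9K^2r$ we would get $J(x,\alpha)\ge\frac94K\ell_0r$, a contradiction. So $\tau<9K^2r$.

Put $z=y(\tau)$. Then $|y(t)-z|\le Cr$ on $[0,\tau]$. By (3.6), $-q_z\cdot f(z,a)\le L(z,a)$ for every $a\in B$. Hence

$$\begin{aligned}q_z\cdot(x-z)&=-\int_0^\tau q_z\cdot f(y(t),\alpha(t))\,dt\le\int_0^\tau L(y(t),\alpha(t))\,dt+Cr^2\\&\le J(x,\alpha)+\lambda\ell_0\tau^2+Cr^2,\end{aligned}$$

where we used $1-e^{-\lambda t}\le\lambda t$. Since $W(x)\le q_z\cdot(x-z)+C_0|x-z|^2$, the conclusion follows. $\square$

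## 4. Semiconcavity of the value function.

We first state the result for the model problem.

**Theorem 4.1.** *Let $\Omega$ be any bounded open set and let $\lambda\ge0$. Assume (1.4), with $L\in C(\overline\Omega)$, and suppose that $L^2$ is semiconcave in $\Omega$ with constant $2\kappa^2$, $\kappa\ge0$. Then the following are equivalent:*

(i) *$L^2=o(d)$;*

(ii) *$v$ is semiconcave in $\Omega$;*

(iii) *$v$, extended by zero, is semiconcave in $\mathbb R^n$ with constant $\kappa$.*

This covers every cost considered in [7, Theorem 4.1].

**Corollary 4.2.** *Assume (1.4). Let $L$ be Lipschitz continuous in $\overline\Omega$ with constant $C_L$ and semiconcave in $\Omega$ with constant $C_S$. Then, for every $\lambda\ge0$, the zero extension of $v$ is semiconcave in $\mathbb R^n$ with constant $(C_L^2+C_S\max L)^{1/2}$.*

Indeed, $L\le C_Ld$, and

$$\delta_h^2(L^2)(x)=2L(x)\,\delta_h^2L(x)+\sum_\pm\big(L(x\pm h)-L(x)\big)^2. \tag{4.1}$$

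For general systems we require one of two structure conditions. In both, second differences are taken over segments $[x-h,x+h]\subset\Omega$.

**(S1)** The set $B$ is the closed unit ball of $\mathbb R^m$. The map $f$ is of class $C^1$ in $\Omega\times B$, and its differential is bounded by $K$ and Lipschitz continuous with constant $K$. With $\Pi_a=I-a\otimes a$, the rank condition

$$|f(x,a)\cdot e|+|\Pi_aD_af(x,a)^Te|\ge|e|/K\qquad\forall x\in\Omega,\ a\in B,\ e\in\mathbb R^n \tag{4.2}$$

holds. Moreover, there is a function $\rho:\overline\Omega\to[0,K]$, Lipschitz continuous with constant $K$, such that

$$L(x,a)\le\rho(x),\qquad|L(x,a)-L(x,a')|\le K\rho(x)|a-a'|, \tag{4.3}$$

$$\rho(x)\big[L(x+h,a+b)+L(x-h,a-b)-2L(x,a)\big]\le K\big(|h|^2+\rho(x)^2|b|^2\big) \tag{4.4}$$

whenever $a,a',a\pm b\in B$.

**(S2)** For every $a\in B$,

$$|\delta_h^2f(\cdot,a)(x)|\le K|h|^2,\qquad\delta_h^2L(\cdot,a)(x)\le K|h|^2.$$

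Moreover $\lambda>2\beta$, where $\beta$ satisfies $(f(x,a)-f(y,a))\cdot(x-y)\le\beta|x-y|^2$ for all $x,y\in\Omega$ and $a\in B$.

Condition (4.2) says that varying the control supplies the directions that the velocity itself does not. It plays the role that the regularity of the velocity sets has in [15] and [5].

The requirements on $f$ in (H1) and (S1) are met by $f(x,a)=\sigma(x)(c(x)+a)$, with $\sigma$ and $c$ of class $C^{1,1}$, if $\sigma$ is invertible and $|c|<1$ on $\overline\Omega$. To check (4.2), note that $\Pi_a\sigma^Te=0$ with $e\neq0$ forces $|a|=1$ and $\sigma^Te=ta$ with $t\ne0$. Then $f\cdot e=t(c\cdot a+1)\ne0$, and compactness gives a uniform bound.

Conditions (4.3) and (4.4) hold with $\rho$ constant if $L$ is Lipschitz continuous and semiconcave in $(x,a)$. By (4.1), they hold with $\rho=L$ if $L=L(x)$ is Lipschitz continuous and $L^2$ is semiconcave.

**Theorem 4.3.** *Let $\Omega$ be any bounded open set and let $\lambda\ge0$. Assume (H1)–(H3) and one of (S1), (S2). Then $v$ is the restriction to $\overline\Omega$ of a function semiconcave in $\mathbb R^n$ if and only if the weighted exterior sphere condition (3.2) holds for some $\mu>0$.*

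*In that case there is an extension with constant $C(1+\lambda\ell_\Gamma)$, where $C$ depends only on $K$, on $\mu$ and, under (S2), on $\lambda-2\beta$.*

*If $L=0$ on $\Gamma\times B$, the zero extension of $v$ is semiconcave in $\mathbb R^n$, with a constant depending only on $K$ and, under (S2), on $\lambda-2\beta$.*

*Proof of Theorem 4.1.* Assumption (H1) holds for some $K$. Extend $L$ and $v$ by zero. Since $L$ is continuous and vanishes on $\Gamma$, (3.4) shows that $v=o(d)$. So $v$ is differentiable, with zero gradient, at every point outside $\Omega$. It is therefore a Lipschitz viscosity solution of

$$\lambda v+|\nabla v|-L=0\qquad\text{in }\mathbb R^n. \tag{4.5}$$

Clearly (iii) implies (ii). If (ii) holds, then $\sqrt v$ is Lipschitz continuous by Lemma 2.2. Thus $v\le Cd^2$ and $|\nabla v|\le Cd$ almost everywhere. By (4.5) and the continuity of $L$ we get $L\le Cd$, and (i) follows.

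Now assume (i). By Lemma 2.2, $L^2-\kappa^2|x|^2$ is concave in $\mathbb R^n$. Fix $M>\kappa$, define $\Phi$ by (2.3) with $u=v$, and suppose that $\Phi$ is positive somewhere. By Lemma 3.2,

$$\Phi(x_0,x_1,\theta)\le\theta(1-\theta)\big(2K^2|x_1-x_0|-\tfrac M2|x_1-x_0|^2\big).$$

So, where $\Phi>0$, we have $|x_1-x_0|\le4K^2/M$, and one of $x_0,x_1$ lies in $\Omega$. Hence $\Phi$ attains a positive maximum over $\mathbb R^n\times\mathbb R^n\times[0,1]$, at a point $(x_0,x_1,\theta)$ with $x_0\ne x_1$ and $0<\theta<1$.

Write the paraboloid given by Lemma 2.3 as $P(y)=c+\frac M2|y-\xi|^2$, and set

$$\Psi=\big(\lambda P_++|\nabla P|\big)^2-L^2 .$$

We have $P(x_i)=v(x_i)\ge0$ and $P(x_\theta)>v(x_\theta)$. So (2.4) yields

$$\Psi(x_0)\le0,\qquad\Psi(x_1)\le0,\qquad\Psi(x_\theta)\ge0. \tag{4.6}$$

On the other hand, with $r=|y-\xi|$,

$$\Psi(y)=\Big[\lambda^2\big(c+\tfrac M2r^2\big)_+^2+2\lambda Mr\big(c+\tfrac M2r^2\big)_+\Big]+\Big[M^2|y-\xi|^2-L(y)^2\Big].$$

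Sums and products of nonnegative, nondecreasing, convex functions of $r\ge0$ have the same three properties. Hence the first bracket is a convex function of $y$. The second bracket is strictly convex, because $M>\kappa$. Thus $\Psi$ is strictly convex, contradicting (4.6).

Therefore $\Phi\le0$ for every $M>\kappa$, which is (iii). $\square$

For Theorem 4.3 we need a lemma that carries an estimate at the boundary to the whole domain.

**Lemma 4.4.** *Assume (H1), (H2) and one of (S1), (S2). Let $W$ be semiconcave in $\mathbb R^n$ with constant $N$, and let $|v-W|\le Nd^2$ in $\overline\Omega$. Let $u=v$ in $\overline\Omega$ and $u=W$ elsewhere. Then $u$ is semiconcave in $\mathbb R^n$ with constant $\max\{7N,M_0\}$, where $M_0$ depends only on $K$ and, under (S2), on $\lambda-2\beta$.*

*Proof.* The function $u$ is continuous, and $|u-W|\le Nd^2$ in $\mathbb R^n$. If $[x-h,x+h]$ is disjoint from $\Omega$, then $\delta_h^2u(x)\le N|h|^2$. If it meets $\Gamma$, then $d(x)\le|h|$ and $d(x+h)+d(x-h)\le2|h|$, so $\delta_h^2u(x)\le7N|h|^2$.

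Let $M\ge\max\{7N,2K^2\}$, and suppose that $u$ is not semiconcave with constant $M$. It suffices to bound $M$ from above by a constant of the stated kind.

The function $\delta_h^2u(x)-M|h|^2=2\Phi(x-h,x+h,1/2)$ can be positive only when $[x-h,x+h]\subset\Omega$. So it attains a positive maximum at such a pair $(x,h)$, and $h\ne0$. Put $x^\pm=x\pm h$. Lemma 2.3, with $I=\{1/2\}$, gives a vector $p$ such that

$$\lambda v(x^\pm)+F(x^\pm,p\pm Mh)\le0\le\lambda v(x)+F(x,p).$$

Since $v\ge0$, (3.1) implies

$$|p\pm Mh|\le K\ell(x^\pm)\le K^2, \tag{4.7}$$

and so $|p|\le K^2$. Let $a\in B$ attain the maximum in $F(x,p)$. For arbitrary $a^+,a^-\in B$ we have

$$\lambda\big(v(x^\pm)-v(x)\big)\le f(x^\pm,a^\pm)\cdot(p\pm Mh)-f(x,a)\cdot p+L(x^\pm,a^\pm)-L(x,a). \tag{4.8}$$

Adding the two inequalities and using $\delta_h^2v(x)>M|h|^2$, we obtain

$$\lambda M|h|^2\le E_1+E_2+E_3, \tag{4.9}$$

where

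$$\begin{aligned}E_1&=\big[f(x^+,a^+)+f(x^-,a^-)-2f(x,a)\big]\cdot p,\\E_2&=M\big[f(x^+,a^+)-f(x^-,a^-)\big]\cdot h,\\E_3&=L(x^+,a^+)+L(x^-,a^-)-2L(x,a).\end{aligned}$$

Under (S2), take $a^\pm=a$. Then (4.9) gives $\lambda M\le K^3+2\beta M+K$. Hence $M\le(K^3+K)/(\lambda-2\beta)$, as required.

From now on assume (S1). Write $\bar\rho=\rho(x)$, and let $C$ denote constants depending only on $K$.

*Step 1: the size of $h$ and $p$.* By (4.7) and (4.3), $|p\pm Mh|\le K\bar\rho+K^2|h|$. The same bound then holds for $M|h|$ and for $|p|$. Since $M\ge2K^2$, we deduce that $\bar\rho>0$ and

$$M|h|\le2K\bar\rho,\qquad K|h|\le\bar\rho,\qquad|p|\le2K\bar\rho. \tag{4.10}$$

In particular $\ell\le2\bar\rho$ on $[x^-,x^+]$. So $|v(x^\pm)-v(x)|\le2K\bar\rho|h|$ by (3.4).

*Step 2: $h$ is almost orthogonal to $f(x,a)$.* With $a^\pm=a$, (4.9) and (4.4) give

$$\lambda M\le K^3+2KM+K/\bar\rho .$$

As $\bar\rho\le K$ and $M\ge1$, it follows that $\lambda\bar\rho\le C$. By Step 1, $\lambda|v(x^\pm)-v(x)|\le C|h|$.

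Now take $a^\pm=a$ in (4.8). By (4.7) and the Lipschitz bounds, the right-hand side is at most $\pm Mf(x,a)\cdot h+(K^3+K)|h|$. Considering both signs, we find

$$M|f(x,a)\cdot h|\le C|h|.$$

If $M\le2KC$ we are done. Otherwise $|f(x,a)\cdot h|\le|h|/(2K)$, and by (4.2) the vector $\eta=\Pi_aD_af(x,a)^Th$ satisfies $|\eta|\ge|h|/(2K)$.

*Step 3: variation of the control.* Put $b=\Pi_a\eta/|\eta|$. The matrix $\Pi_a$ is symmetric, has norm at most $1$, and satisfies $\Pi_aa=(1-|a|^2)a$. Therefore

$$|b|\le1,\qquad|a\cdot b|\le1-|a|^2,\qquad D_af(x,a)b\cdot h=|\eta|\ge\frac{|h|}{2K}. \tag{4.11}$$

For $0<s\le1/2$ define $a'=(1-s^2)a$ and $a^\pm=a'\mp sb$. These controls belong to $B$, because

$$|a^\pm|^2\le(1-s^2)\big[|a|^2+2s(1-|a|^2)\big]+s^2\le1.$$

To estimate $E_1$ and $E_3$, take second differences centered at $(x,a')$ and use $|a'-a|\le s^2$. By the regularity of $f$, (4.3), (4.4) and (4.10),

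$$E_1\le2K^2\bar\rho\,(|h|^2+3s^2),\qquad E_3\le K|h|^2/\bar\rho+3K\bar\rho s^2.$$

Since $|a^\pm-a|\le2s$, we also have

$$\big|f(x^+,a^+)-f(x^-,a^-)+2sD_af(x,a)b\big|\le2K|h|+4Ks^2.$$

Hence, by (4.11) and (4.10),

$$E_2\le-\frac{Ms|h|}K+2KM|h|^2+8K^2\bar\rho s^2.$$

Insert these bounds in (4.9), and recall that $\bar\rho\le K$ and $M\ge1$. For some $C_*\ge2$ depending only on $K$,

$$0\le-\frac{Ms|h|}K+C_*\bar\rho s^2+C_*\frac{M|h|^2}{\bar\rho}.$$

Choose $s=M|h|/(2KC_*\bar\rho)$. By (4.10), $s\le1/C_*\le1/2$, so this choice is allowed. It gives

$$0\le\Big(C_*-\frac M{4K^2C_*}\Big)\frac{M|h|^2}{\bar\rho},$$

that is, $M\le4K^2C_*^2$. $\square$

*Proof of Theorem 4.3.* If (3.2) holds, apply Lemma 4.4 to the function $W$ of Theorem 3.1. If $L=0$ on $\Gamma\times B$, then $0\le v\le\frac12K^2d^2$ by (3.5), and Lemma 4.4 applies with $W=0$.

Conversely, suppose that $v$ has an extension that is semiconcave in $\mathbb R^n$ with constant $M>0$. Let $z\in\Gamma$ with $\ell(z)>0$. Since $v$ is Lipschitz continuous, there are differentiability points $x_k\in\Omega$ with $x_k\to z$ and $\nabla v(x_k)\to q$. Passing to the limit in (1.3) and in (2.2), we get $F(z,q)=0$ and

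$$0\le v(y)\le q\cdot(y-z)+\tfrac M2|y-z|^2\qquad\forall y\in\overline\Omega. \tag{4.12}$$

For some $a\in B$ we have $K|q|\ge-f(z,a)\cdot q=L(z,a)\ge\ell(z)/K$. Thus $0<\ell(z)/|q|\le K^2$. Multiplying (4.12) by $\ell(z)/|q|$, we obtain (3.2) with $\nu_z=q/|q|$ and $\mu=K^2M$. $\square$

**Remark 4.5.** The constant in Theorem 4.1 is optimal for every $\Omega$ and every $\lambda\ge0$. Take $L=\kappa d$, whose square is semiconcave with constant $2\kappa^2$. Every trajectory satisfies $d(y(t))\ge d(x)-t$, with equality along a shortest segment to $\Gamma$. Hence $v=\phi(d)$, where

$$\phi(r)=\kappa\int_0^re^{-\lambda t}(r-t)\,dt,\qquad\phi''(r)=\kappa e^{-\lambda r}.$$

Along such a segment the second derivative of $v$ tends to $\kappa$ at $\Gamma$.

The square of $L$ cannot be replaced by a higher power. If $L=d^\sigma$ with $0<\sigma<1$, then $L^{2/\sigma}=d^2$ is semiconcave and $o(d)$. However, $v\sim d^{1+\sigma}/(1+\sigma)$ near $\Gamma$, so $v$ is not semiconcave, by Lemma 2.2.

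**Remark 4.6.** In (S2) the strict inequality $\lambda>2\beta$ is needed. Take $\Omega=(-1,1)$, $B=[-1,1]$ and

$$f(x,a)=x+2a,\qquad L(x,a)=x^2+2|a|,\qquad\lambda=2,\qquad\beta=1.$$

Conditions (H1)–(H3) and (3.2) hold. The $C^1$ function $w(x)=-x^2\ln|x|$ vanishes at $\pm1$ and satisfies $|w'|\le1$ and $2w-xw'-x^2=0$. So it is a classical solution of (1.3), and integrating along trajectories gives $w\le v$. The control $\alpha\equiv0$ has cost $w(x)$. Thus $v=w$, which is not semiconcave near $0$.

These data satisfy all of (S1) except (4.4). Replacing $a$ by $a^3$ leaves $v$ unchanged, and gives data that satisfy all of (S1) except (4.2). So neither condition can be omitted.

Nor can (H3) be omitted. With the same $\Omega$ and $B$, take $f=a$, $L=d(x)+a^2$ and $\lambda=0$. Then $L\ge2|a|\sqrt d$, with equality for $|a|=\sqrt d$. It follows that $v=\frac43d^{3/2}$, which is not semiconcave, although (H1), (H2), (S1) and (3.2) hold.

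**Remark 4.7.** Estimate (1.6) extends to unbounded open sets $\Omega\ne\mathbb R^n$ in the following form. Assume (1.4), and suppose that the zero extension of $L^2$ is semiconcave in $\mathbb R^n$ with constant $2\kappa^2$. Then the zero extension of $v$ is semiconcave with constant $\kappa$.

Indeed, Theorem 4.1 applies to $L_R=\min\{L,\kappa(R-|x|)_+\}$ in $\Omega\cap\{|x|<R\}$. The corresponding value $v_R(x)$ is the minimum of $\int_0^\infty e^{-\lambda t}L_R(y(t))\,dt$ over all $1$-Lipschitz curves issuing from $x$. These curves form a compact set for locally uniform convergence, and the functionals are lower semicontinuous and nondecreasing in $R$. Hence $v_R\uparrow v$, and the estimate passes to the limit.

## 5. Some applications.

The weighted condition (3.2) allows the boundary to have inward corners, provided the cost vanishes there. For polygons this gives a complete answer.

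**Corollary 5.1.** *Let $\Omega\subset\mathbb R^2$ be the interior of a simple polygon, and let $Z$ be the set of its vertices with interior angle greater than $\pi$. Assume (H1)–(H3) and one of (S1), (S2). Then $v$ has a semiconcave extension to $\mathbb R^2$ if and only if $\ell=0$ on $Z$.*

*Proof.* No exterior disc touches $\Gamma$ at a point of $Z$, so (3.2) forces $\ell=0$ on $Z$. Conversely, put $r(z)=\min\{1,\operatorname{dist}(z,Z)\}$, with $r\equiv1$ if $Z$ is empty. There is $c>0$ such that each $z\in\Gamma\setminus Z$ admits an exterior disc of radius $cr(z)$. If $\ell=0$ on $Z$, then $\ell\le Kr$ on $\Gamma$ by (H1) and (H2), and (3.2) holds with $\mu=K/c$. Now apply Theorem 4.3. $\square$

Next we consider the equation

$$\lambda u+|\nabla u|^\gamma=L(x)\quad\text{in }\Omega,\qquad1<\gamma\le2. \tag{5.1}$$

If $\lambda>0$, $L\ge0$ and $L=0$ on $\Gamma$, the state constrained solution studied in [12] and [11] is nonnegative and vanishes on $\Gamma$, since resting at a boundary point costs nothing.

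**Theorem 5.2.** *Let $\Omega$ be any bounded open set, $\lambda\ge0$ and $1<\gamma\le2$. Let $L,u\in C(\overline\Omega)$ be nonnegative and vanish on $\Gamma$, and let $u$ be a viscosity solution of (5.1). Suppose that $L^{2/\gamma}$ is semiconcave in $\Omega$ with constant $2\kappa^2$. Then $u$ is semiconcave in $\Omega$ if and only if $L^{2/\gamma}=o(d)$. In that case its zero extension is semiconcave in $\mathbb R^n$ with constant $\kappa/\sqrt{c_\gamma}$, where $c_\gamma=\gamma\,4^{1/\gamma-1}$.*

*Proof.* The function $u$ is a viscosity subsolution of $|\nabla u|\le L^{1/\gamma}$. So it is locally Lipschitz and satisfies this inequality almost everywhere (see [4]). It follows that $u=o(d)$ and that its zero extension is a Lipschitz solution of (5.1) in $\mathbb R^n$.

If $u$ is semiconcave in $\Omega$, Lemma 2.2 gives $u\le Cd^2$ and $|\nabla u|\le Cd$ almost everywhere. Then $L\le Cd^\gamma$, and so $L^{2/\gamma}=o(d)$.

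Conversely, let $L^{2/\gamma}=o(d)$. By Lemma 2.2, $L^{2/\gamma}-\kappa^2|x|^2$ is concave in $\mathbb R^n$. As in the proof of Theorem 4.1, it suffices to show that

$$\Psi=\big(\lambda P_++|\nabla P|^\gamma\big)^{2/\gamma}-L^{2/\gamma}$$

is strictly convex for each paraboloid $P(y)=c+\frac M2|y-\xi|^2$ with $M>\kappa/\sqrt{c_\gamma}$.

Put $t=M|y-\xi|$ and $\sigma=2/\gamma$. The first term of $\Psi$ equals $\phi(t)=(A(t)+t^\gamma)^\sigma$, where $A(t)=\lambda(c+t^2/(2M))_+$ is nonnegative, nondecreasing and convex. On $(0,\infty)$ the function $\phi$ is smooth, except possibly at one point, where $\phi'$ jumps upward. Set $Z=1+A(t)/t^\gamma\ge1$. Discarding the nonnegative terms that contain $A'$ or $A''$, we find

$$\phi'(t)\ge2t,\qquad\tfrac12\phi''(t)\ge(\gamma-1)Z^{\sigma-1}+(2-\gamma)Z^{\sigma-2}.$$

As a function of $Z$, the last expression equals $1$ at $Z=1$ and attains its minimum $c_\gamma$ at $Z=2$. So $c_\gamma\le1$, and $\phi(t)-c_\gamma t^2$ is nondecreasing and convex. Hence it is a convex function of $y$. The remaining part of $\Psi$ is $c_\gamma M^2|y-\xi|^2-L^{2/\gamma}$, which is strictly convex. $\square$

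**Remark 5.3.** In [12, Remark 2] the zero extension of $L$ is assumed to be semiconcave. In [11, Theorem 1.2] the function $L\in C^1(\overline\Omega)$ is semiconcave, positive in $\Omega$, and satisfies $|\nabla L|\le CL^{1/\gamma}$. In both cases $L$ is semiconcave and $o(d)$, so $\sqrt L$ is Lipschitz continuous by Lemma 2.2.

Let $\sigma=2/\gamma$. Where $L>0$, Taylor's formula bounds the upper limit in (2.1) for $L^\sigma$ by $CL^{\sigma-1}$. Where $L(x)=0$, we have $L(x\pm h)^\sigma\le C|h|^2$. So $L^\sigma$ is semiconcave, and Theorem 5.2 yields the global semiconcavity proved in both papers. For $\gamma<2$ it also applies to $L=d^\gamma$, which satisfies neither set of hypotheses.

Finally, the propagation result of [7, Theorem 5.11] was proved for smooth domains and large $\lambda$, because it needs a linear modulus. By Theorem 4.1, the same argument now works without these two restrictions.

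**Theorem 5.4.** *Under the assumptions of Theorem 4.1, suppose that $L^2=o(d)$. Let $x\in\Omega$ be a point where $v$ is not differentiable and $\dim\nabla^+v(x)<n$. Then there is a Lipschitz arc $\bar x:[0,s_0]\to\Omega$ of points where $v$ is not differentiable, with $\bar x(0)=x$ and $\bar x(s)\ne x$ for $0<s\le s_0$.*

*Proof.* By (4.5), $\nabla^*v(x)$ lies on the sphere $\{|p|=L(x)-\lambda v(x)\}$. The convex set $\nabla^+v(x)$ has more than one point, so it is not contained in this sphere. Having empty interior, it coincides with its boundary. Since $v$ is semiconcave by Theorem 4.1, Theorem 2.1 applies. $\square$
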